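# The optimal improvement on the right invariant prior for Wishart distributions with bounded condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Kullback–Leibler prediction of a real or complex $r\times r$ Wishart matrix, $r\ge2$, with $N$ degrees of freedom from one with $M$ degrees of freedom. The predictive distribution based on the right invariant prior of the triangular group has constant risk and is minimax, but it is inadmissible. We determine how far any predictive distribution can lower this risk uniformly over the covariance matrices of condition number at most $\kappa$. For $M\ge4r$ and $\kappa\ge2$, the largest reduction is $r^3N/\{M(M+N)(\log\kappa)^2\}$ up to absolute constants. A single minimax predictive distribution, which does not depend on $\kappa$, attains this order. For fixed $r$, $M\ge r$ and $N\ge1$, the reduction multiplied by $(\log\kappa)^2$ converges as $\kappa\to\infty$ to twice the first Dirichlet eigenvalue of a simplex, in a metric given by trigamma functions. The dimension-free bound on all procedures comes from a finite-sample inequality between Bayes risks and the spectrum of the Laplace–Beltrami operator.

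*Keywords:* Condition number, Laplace–Beltrami operator, Logarithmic Sobolev inequality, Minimax risk, Predictive distribution, Wishart distribution

*MSC 2020:* Primary 62C20; Secondary 62C10, 62H12

## 1. Introduction

A minimax estimator of a normal covariance matrix can be built from the Cholesky factor of the sample covariance matrix (see [12]). Its risk is constant, and orthogonally equivariant estimators dominate it (see [8, 21]). Prediction under the Kullback–Leibler divergence is similar. Oda and Komaki [20] computed the risks for a family of enriched standard conjugate priors and showed that the right invariant prior is the best member. For the full triangular group, they also noted that this prior is minimax and, by a result of Komaki [14] for $r=2$, inadmissible.

We ask how much better one can do when all predictive distributions are allowed. Minimaxity rules out an improvement that is uniform over the whole parameter space. We therefore measure the improvement that can be guaranteed when the condition number is at most $\kappa$, a familiar restriction in covariance estimation (see [24]). Let $R_J$ and $R_R$ be the risks for the Jeffreys prior and the right invariant prior, and let $R^*(\kappa)$ be the restricted minimax risk. For current and future sample sizes $M\ge4r$ and $N\ge1$, and for $\kappa\ge2$, we prove that
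$$R_R-R^*(\kappa)\;\asymp\;\frac{r^3N}{M(M+N)(\log\kappa)^2}\;\asymp\;\frac{R_J-R_R}{(\log\kappa)^2}$$
with absolute constants (see Theorem 3). Thus the gain over the Jeffreys prior obtained in [20] can be increased by a fraction of order $(\log\kappa)^{-2}$, and by no more, however large the dimension is. For fixed $r$, $M\ge r$ and $N$, we also find the exact constant as $\kappa\to\infty$ (see Theorem 1).

The closest earlier results that we know are of three kinds. For covariance estimation, least favorable sequences of priors were constructed in [23], infinitely dispersed eigenvalues were studied in [22], and minimax rates were obtained in [16]. These results do not give the size of the gap between restricted and unrestricted minimax risks. For a normal mean in a large bounded set, such a gap is governed by a Dirichlet eigenvalue (see [6, 7]), and Theorem 1 is a matrix counterpart of this fact. Finally, Komaki [13] expressed risk differences through the Laplace–Beltrami operator, for a fixed prior and a fixed dimension as $M\to\infty$. It was observed in [20] that the right invariant prior corresponds to an eigenfunction of this operator. We turn that observation into a finite-sample lower bound on Bayes risks (see Proposition 3). Unlike the van Trees inequality for Wishart models (see [17]), this bound has the exact minimax risk as its leading term.

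Section 2 fixes the notation and writes the average improvement as a mutual information. Section 3 constructs predictive distributions in the sample eigenbasis. Section 4 treats the limit $\kappa\to\infty$. Section 5 gives the finite-sample bound on all procedures, and Section 6 shows that its order is attained.

## 2. Triangular pivots for Wishart prediction

In this section, we describe the model and the facts about the right invariant prior that are needed later.

Let $\mathbb F=\mathbb R$ and $d=1$, or $\mathbb F=\mathbb C$ and $d=2$. The word unitary means orthogonal when $d=1$. Let $E_r^+$ be the cone of positive definite Hermitian $r\times r$ matrices over $\mathbb F$. Throughout, $r\ge2$, $M\ge r$ and $N\ge1$ are integers, and $\mu:=Md/2$, $\nu:=Nd/2$. Let $z_1,\dots,z_{M+N}$ be independent centered normal vectors in $\mathbb F^r$, circularly symmetric if $d=2$, with covariance matrix $\Sigma\in E_r^+$. Put
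$$X:=\frac d2\sum_{i\le M}z_iz_i^*,\qquad Y:=\frac d2\sum_{i>M}z_iz_i^*,\qquad S:=X+Y .$$
In the notation of [20], $X\sim W_r(\mu,\Sigma^{-1})$ and $Y\sim W_r(\nu,\Sigma^{-1})$. The matrix $Y$ is singular if $N<r$, but its distributions $P_\Sigma$ are still mutually absolutely continuous. The risk of a predictive distribution $\delta(dy\mid x)$ is $R(\Sigma,\delta):=E\,\mathrm{KL}(P_\Sigma\,\|\,\delta(\cdot\mid X))$.

Let $\mathcal T$ be the group of lower-triangular matrices with positive diagonal. For $x\in E_r^+$, let $T(x)\in\mathcal T$ be the Cholesky factor, and put $\ell_j(x):=\log T(x)_{jj}^2$. Let $h_1(x)\ge\dots\ge h_r(x)$ be the logarithms of the eigenvalues, so that $\operatorname{cond}x=e^{h_1(x)-h_r(x)}$. For a vector $u$, we write $e^u$ for the diagonal matrix with entries $e^{u_j}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Define
$$\Theta:=T(\Sigma),\quad A:=\Theta^{-1}T(S),\quad C:=\Theta^{-1}T(X),\quad B:=A^{-1}C=T(S)^{-1}T(X),\quad Z:=BB^* .$$
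The distribution of $(A,B,C)$ does not depend on $\Sigma$. The following standard facts come from the Gram–Schmidt decomposition of a Gaussian matrix (see [10] for $d=1$; the complex case is the same).

* **(W1)** $CC^*\sim W_r(\mu,I)$ and $Y_0:=AA^*-CC^*\sim W_r(\nu,I)$ are independent, and $EY_0=\nu I$.
* **(W2)** $Z$ is independent of $A$. It is distributed as the leading $r\times r$ block of a uniformly distributed orthogonal projection of rank $M$ in $\mathbb F^{M+N}$. In particular, its distribution is invariant under unitary conjugation.
* **(W3)** The vector $\zeta:=-\ell(Z)=\ell(S)-\ell(X)$ has independent coordinates, and $e^{-\zeta_j}\sim\mathrm{Beta}(a_j,\nu)$, where $a_j:=\mu-(j-1)d/2$.

All moments of $\zeta$ are finite. With $\psi$ the digamma function, its variances are
$$w_j:=\operatorname{Var}\zeta_j=\psi'(a_j)-\psi'(a_j+\nu).$$
Because $S=\Theta AA^*\Theta^*$, we also have
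$$\operatorname{cond}S\le\operatorname{cond}\Sigma\cdot\operatorname{cond}(AA^*).\tag{1}$$

We give $E_r^+$ the Fisher metric $\operatorname{tr}(\Sigma^{-1}d\Sigma)^2$, whose volume is the Jeffreys prior $\pi_J$. Put $\rho_j:=(r+1-2j)d/2$ and $K_R(\Sigma):=e^{-\langle\rho,\ell(\Sigma)\rangle/2}$. The right invariant prior of [20] for the partition $(1,\dots,1)$ is $\pi_R:=K_R^2\pi_J$. In the coordinate $\Theta$, it is a right Haar measure of $\mathcal T$. Proposition 1 of [20] gives
$$\Delta_{\mathrm{LB}}K_R=-\lambda_0K_R,\qquad\lambda_0:=\frac{|\rho|^2}4=\frac{d^2r(r^2-1)}{48},\tag{2}$$
where $\Delta_{\mathrm{LB}}$ is the Laplace–Beltrami operator.

Let $\delta_J$ and $\delta_R$ be the Bayesian predictive distributions for these priors. Their risks $R_J$ and $R_R$ are finite constants, and $\delta_J$ is unitarily equivariant. For a constant $c_R$,
$$\frac{d\delta_R}{d\delta_J}(y\mid x)=c_R\,e^{-\langle\rho,\,\ell(x+y)-\ell(x)\rangle}.\tag{3}$$
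Indeed, the left side is the ratio of the Jeffreys posterior means of $K_R^2$ given $S=x+y$ and given $X=x$. By equivariance under $\mathcal T$, these means are constant multiples of $K_R^2(x+y)$ and $K_R^2(x)$.

We define the gain of $\delta$ and the optimal gain by
$$G(\Sigma,\delta):=R_R-R(\Sigma,\delta),\qquad G^*(\kappa):=\sup_\delta\inf_{\operatorname{cond}\Sigma\le\kappa}G(\Sigma,\delta)=R_R-R^*(\kappa).$$
Both of our upper bounds on $G^*(\kappa)$ start from the next lemma (see [19] for related information-theoretic arguments).

**Lemma 1.** *Let $\Sigma$ have a proper prior distribution $\pi$. Every predictive distribution $\delta$ satisfies $\int G(\Sigma,\delta)\,d\pi\le I(B;X)$, where $I$ denotes mutual information.*

**Proof:** Let $\delta_\pi$ be the Bayesian predictive distribution. The integrated risk of any $\delta$ equals that of $\delta_\pi$ plus $E\,\mathrm{KL}(\delta_\pi\|\delta)$ (see [1]). Hence $\int G\,d\pi\le E\,\mathrm{KL}(\delta_\pi\|\delta_R)$.

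Given $X=x$, the map $Y\mapsto B=T(x+Y)^{-1}T(x)$ is injective. It sends $\delta_\pi(\cdot\mid x)$ to the conditional distribution of $B$ given $X=x$. It sends $\delta_R(\cdot\mid x)$ to the sampling distribution of $B$. This is because the substitution $T(X)=\Theta C$ preserves right Haar measure, so the posterior distribution of $(C,Y_0)$ under $\pi_R$ is its sampling distribution. Therefore $E\,\mathrm{KL}(\delta_\pi\|\delta_R)=I(B;X)$. ∎

## 3. Predictive distributions in the sample eigenbasis

In this section, we let the data choose the order of the variables and then tilt the resulting predictive distribution. Using triangular constants in the sample eigenbasis is a classical device in estimation (see [8, 15]).

Choose measurably a unitary matrix $U(x)$ with $U(x)^*xU(x)=e^{h(x)}$. Let $\delta_0(\cdot\mid x)$ be the distribution of $U(x)Y'U(x)^*$, where $Y'\sim\delta_R(\cdot\mid e^{h(x)})$. Put
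$$\omega(x,y):=\ell\big(U(x)^*(x+y)U(x)\big)-h(x).$$
By the proof of Lemma 1, $\omega$ is distributed as $\zeta$ under $\delta_0(\cdot\mid x)$. By (3), $d\delta_0/d\delta_J=c_Re^{-\langle\rho,\omega\rangle}$.

For $k<r$, let $\alpha_k\in\mathbb R^r$ be the $k$-th unit vector minus the $(k+1)$-th. We call a continuous function $F$ on $\mathbb R^r$ a *tilt* if $F(h)=O(\log|h|)$ as $|h|\to\infty$ and
$$|F(h+s\alpha_k)-F(h)|\le\tfrac d2|s|\qquad(h\in\mathbb R^r,\ s\in\mathbb R,\ k<r).\tag{4}$$
The function $\tilde F(h):=\log Ee^{F(h+\zeta)}$ is then also a tilt. We define a predictive distribution and an operator by
$$\delta_F(dy\mid x):=e^{F(h(x)+\omega(x,y))-\tilde F(h(x))}\,\delta_0(dy\mid x),\qquad\mathcal LF(h):=F(h)-E\tilde F(h-\zeta).$$
For independent Gamma variables, an expression of the form $\mathcal LF$ gives the exact risk difference (see Proposition 3.2 of [18] and its proof). In the Wishart model an additional nonnegative term appears.

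For $x\in E_r^+$, put $D_k(x):=\sum_{j\le k}(h_j(x)-\ell_j(x))$. Since $D_r=0$,
$$h(x)-\ell(x)=\sum_{k<r}D_k(x)\,\alpha_k.\tag{5}$$
Partition $x$ according to $(k,r-k)$, and put $\beta:=x_{21}x_{11}^{-1}$. Then $x\succeq\binom I\beta x_{11}\binom I\beta^{*}$, and the nonzero eigenvalues of the right side have product $\det x_{11}\det(I+\beta^*\beta)$. Therefore
$$D_k(x)\ge\log\det(I+\beta^*\beta)\ge0.\tag{6}$$

**Proposition 1.** *For every tilt $F$ and every $\Sigma$,*
$$G(\Sigma,\delta_F)\ge E\Big[\mathcal LF(h(S))+\frac d2\sum_{k<r}D_k\big(e^{h(S)/2}Ze^{h(S)/2}\big)\Big].$$

**Proof:** Put $X':=U(S)^*XU(S)$, $S':=U(X)^*SU(X)$ and $\hat Z:=e^{-h(S)/2}X'e^{-h(S)/2}$. The matrix $\hat Z$ is the conjugate of $Z$ by the unitary matrix $T(S)^{-1}U(S)e^{h(S)/2}$, which depends only on $S$. By (W2), $(S,\hat Z)$ is distributed as $(S,Z)$. In particular, $\hat\zeta:=-\ell(\hat Z)$ is distributed as $\zeta$ and is independent of $S$. Writing $\omega=\omega(X,Y)$, we obtain from (3)
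$$G(\Sigma,\delta_F)=E\log\frac{d\delta_F}{d\delta_R}(Y\mid X)=E\big[\langle\rho,\hat\zeta-\omega\rangle+F(h(X)+\omega)-\tilde F(h(X))\big].$$
All terms are integrable, because $h(X)$ and $h(S)$ are. Identity (5) for $X'$ and for $S'$ reads
$$h(X)=h(S)-\hat\zeta+\sum_kD_k(X')\alpha_k,\qquad h(X)+\omega=h(S)-\sum_kD_k(S')\alpha_k .$$
Since $\langle\rho,\alpha_k\rangle=d$, these equations and (4) give
$$\begin{aligned}
\langle\rho,\hat\zeta-\omega\rangle&=d\sum_k\big(D_k(X')+D_k(S')\big),\\
F(h(X)+\omega)&\ge F(h(S))-\frac d2\sum_kD_k(S'),\\
-\tilde F(h(X))&\ge-\tilde F(h(S)-\hat\zeta)-\frac d2\sum_kD_k(X').
\end{aligned}$$
We add the three lines, drop the terms $D_k(S')\ge0$, and take expectations. ∎

## 4. Asymptotic behavior of the optimal gain

In this section, $r$, $M$ and $N$ are fixed, and $L:=\log\kappa$ tends to infinity.

Let $\mathcal A:=\{u\in\mathbb R^r:u_1>\dots>u_r,\ u_1-u_r<1\}$. This is a cylinder over a simplex, with axis $\mathbf 1=(1,\dots,1)$. For $\mathbf w=(w_1,\dots,w_r)$, put $\Delta_{\mathbf w}:=\sum_jw_j\partial_j^2$ and
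$$\Lambda(\mathbf w):=\inf\Big\{\sum_jw_j\int(\partial_j\phi)^2\;:\;\phi\in C_c^\infty(\mathcal A),\ \int\phi^2=1\Big\}.$$
By separation of variables, $\Lambda(\mathbf w)$ is the first Dirichlet eigenvalue of $-\Delta_{\mathbf w}$ on the simplex $\mathcal A/\mathbb R\mathbf 1$.

For equal weights, the simplex is a Weyl alcove, whose spectrum is known (see [5]). By the Vandermonde formula, $V(h):=\prod_{i<j}2\sinh((h_i-h_j)/2)$ is an alternating sum of exponentials whose exponent vectors are the permutations of $\rho/d$. Hence the Euclidean Laplacian satisfies
$$\Delta V=\frac{r(r^2-1)}{12}\,V.\tag{7}$$
Substituting $h=2\pi\sqrt{-1}\,u$ shows that $\prod_{i<j}\sin\pi(u_i-u_j)$ is a positive Dirichlet eigenfunction on $\mathcal A/\mathbb R\mathbf 1$. Therefore
$$\Lambda(\mathbf 1)=\frac{\pi^2}3\,r(r^2-1).\tag{8}$$

**Proposition 2.** *Let $\phi\in C_c^\infty(\mathcal A)$ and $\int\phi^2=1$. For all large $L$, there is a proper prior on $\{\operatorname{cond}\Sigma\le e^L\}$ such that*
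$$I(B;X)\le\frac2{L^2}\sum_jw_j\int(\partial_j\phi)^2+o(L^{-2}).$$

**Proof:** The proof is given in Appendix A. ∎

**Theorem 1.** *For fixed $r\ge2$, $M\ge r$ and $N\ge1$,*
$$\lim_{\kappa\to\infty}(\log\kappa)^2\,G^*(\kappa)=2\Lambda(\mathbf w).$$

**Proof:** Lemma 1 and Proposition 2 show that the upper limit is at most $2\Lambda(\mathbf w)$.

For the converse, dilate $\mathcal A$ by $1+\varepsilon$ about an interior point. Let $\phi>0$ be the first Dirichlet eigenfunction of the dilated simplex, so that $-\Delta_{\mathbf w}\phi=(1+\varepsilon)^{-2}\Lambda(\mathbf w)\phi$. Choose a smooth compactly supported function $f$ on $\mathbb R^r/\mathbb R\mathbf 1$ that equals $2\log\phi$ near the closure of $\mathcal A/\mathbb R\mathbf 1$. Then $F_L(h):=f(h/L)$ is a tilt for large $L$.

Put $p:=e^f$, $u:=h/L$ and $\bar\zeta:=\zeta-E\zeta$, and let $\bar\zeta'$ be an independent copy of $\bar\zeta$. We have $\mathcal LF_L(h)=-E\log(1+\eta)$, where
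$$\eta:=\frac{E[\,p(u+(\bar\zeta'-\bar\zeta)/L)\mid\bar\zeta\,]}{p(u)}-1=-\frac{\langle\nabla p,\bar\zeta\rangle}{Lp}+\frac{\Delta_{\mathbf w}p+\langle\bar\zeta,\nabla^2p\,\bar\zeta\rangle}{2L^2p}+O\Big(\frac{1+|\bar\zeta|^3}{L^3}\Big).$$
The variable $1+\eta$ is bounded away from zero, so $\log(1+\eta)=\eta-\eta^2/2+O(|\eta|^3)$. Hence, uniformly in $h$,
$$L^2\mathcal LF_L(h)=-\frac{\Delta_{\mathbf w}p}p+\sum_j\frac{w_j(\partial_jp)^2}{2p^2}+O(L^{-1})=-2\,\frac{\Delta_{\mathbf w}\sqrt p}{\sqrt p}(u)+O(L^{-1}).$$
The main term is bounded, and it equals $2(1+\varepsilon)^{-2}\Lambda(\mathbf w)$ on the neighborhood where $f=2\log\phi$. By (1), $h(S)/L$ lies in this neighborhood with probability tending to one, uniformly over $\operatorname{cond}\Sigma\le e^L$. Proposition 1 and (6) give
$$\liminf_{L\to\infty}L^2G^*(e^L)\ge2(1+\varepsilon)^{-2}\Lambda(\mathbf w).$$
Letting $\varepsilon\to0$ completes the proof. ∎

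For $r=2$, the theorem reads
$$R^*(\kappa)=R_R-\frac{2\pi^2(w_1+w_2)+o(1)}{(\log\kappa)^2}.$$
In general $w_1\le\dots\le w_r$, so (8) places the limit between $\frac23\pi^2r(r^2-1)w_1$ and $\frac23\pi^2r(r^2-1)w_r$. The weights $w_j$ also occur in the proof of Theorem 2 of [20]. They are the second derivatives of the risk with respect to the hyperparameters of the enriched conjugate family, evaluated at the right invariant prior.

## 5. Bayes risks and the bottom of the spectrum

In this section, we bound the gain of every predictive distribution without taking a limit.

Let $l_1$ and $l_r$ be the largest and smallest eigenvalues of $W\sim W_r(\mu,I)$, and put
$$\theta:=E[\,l_1/l_r^2\,].$$
We have $1/l_r\le\operatorname{tr}W^{-1}$, and each diagonal entry of $W^{-1}$ is the reciprocal of a Gamma variable with shape $a_r$. Thus $\theta<\infty$ if $M\ge r+4$.

**Proposition 3.** *Let $M\ge r+4$. Let $K\in C_c^\infty(E_r^+)$ satisfy $\int K^2d\pi_J=1$. Every predictive distribution $\delta$ satisfies*
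$$\int R(\Sigma,\delta)\,K^2\,d\pi_J\ \ge\ R_R-\frac{8\nu\theta}{\mu+\nu+d-2}\Big(\int|\nabla K|^2d\pi_J-\lambda_0\Big),$$
*where the gradient is taken in the Fisher metric.*

**Proof:** The proof is given in Appendix B. ∎

The gain that can be guaranteed on any open set is therefore controlled by the amount by which the bottom of its Dirichlet spectrum exceeds $\lambda_0$. For a bounded condition number, this excess is at most the eigenvalue of a Euclidean alcove.

**Theorem 2.** *For $r\ge2$, $M\ge r+4$, $N\ge1$ and $\kappa>1$,*
$$G^*(\kappa)\le\frac{8\pi^2}3\cdot\frac{\nu\theta}{\mu+\nu+d-2}\cdot\frac{r(r^2-1)}{(\log\kappa)^2}.$$

**Proof:** The image of $\pi_J$ under $\Sigma\mapsto h(\Sigma)$ is a multiple of $V(h)^d\,dh$. For a function of $h(\Sigma)$, the Fisher norm of the gradient is the Euclidean norm of the gradient in $h$. We use the classical conjugation by the square root of the radial density (see [11]).

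Let $L=\log\kappa$, $m=d/2$, and $\phi\in C_c^\infty(L\mathcal A)$ with $\int\phi^2=1$. Let $K$ be the normalized multiple of $(\phi V^{-m})(h(\Sigma))$. It is smooth and compactly supported in $\{\operatorname{cond}\Sigma<\kappa\}$. Integration by parts gives
$$\int|\nabla K|^2d\pi_J=\int|\nabla\phi|^2+\int\phi^2\,\frac{\Delta V^m}{V^m},\qquad\frac{\Delta V^m}{V^m}=m^2\frac{\Delta V}V+m(1-m)\Delta\log V .$$
By (7), $m^2\Delta V/V=\lambda_0$. The last term is nonpositive, because $m\le1$ and $\log\sinh$ is concave. Hence $\int|\nabla K|^2d\pi_J-\lambda_0\le\int|\nabla\phi|^2$. The infimum of the right side over $\phi$ is $\Lambda(\mathbf 1)/L^2$. Proposition 3 and (8) complete the proof. ∎

## 6. Dimension-free behavior of the optimal gain

In this section, we assume $M\ge4r$ and show that Theorem 2 has the correct order simultaneously in $r$, $M$, $N$ and $\kappa\ge2$. Here and in Appendix C, the symbols $\lesssim$, $\gtrsim$ and $\asymp$ involve only positive absolute constants. Put
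$$\bar w:=\frac\nu{\mu(\mu+\nu)}=\frac2d\cdot\frac N{M(M+N)}.$$

For a constant $b_0\ge8$, define
$$\chi(g):=\max\{b_0+g,\ b_0/2\},\qquad F_\star(h):=\sum_{k<r,\ k\text{ odd}}\log\chi(h_k-h_{k+1}).$$
The function $\log\chi$ is $(2/b_0)$-Lipschitz. Thus the left side of (4) is at most $4|s|/b_0$ for $F=F_\star$, and $F_\star$ is a tilt. We write $\delta_\star:=\delta_{F_\star}$.

**Proposition 4.** *There is an absolute constant $b_0\ge8$ such that, for $M\ge4r$ and every $\Sigma$, we have $G(\Sigma,\delta_\star)\gtrsim\bar w\,E\,\Phi(h(S))$, where*
$$\Phi(h):=\sum_{i<j}(j-i)e^{h_j-h_i}+\sum_{k<r,\ k\text{ odd}}\frac1{(1+h_k-h_{k+1})^2}.$$

**Proof:** The proof is given in Appendix C. ∎

The first sum comes from using the sample eigenbasis, and it matters when the eigenvalues are crowded. The second comes from the tilt, and it matters when they are far apart.

**Theorem 3.** *Let $r\ge2$, $M\ge4r$ and $N\ge1$. The predictive distribution $\delta_\star$ is minimax on $E_r^+$ and satisfies*
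$$G(\Sigma,\delta_\star)\gtrsim\frac{r^3\bar w}{(1+\log\operatorname{cond}\Sigma)^2}\qquad\text{for every }\Sigma.\tag{9}$$
*For every $\kappa\ge2$,*
$$R_R-R^*(\kappa)\asymp\frac{r^3\bar w}{(\log\kappa)^2}\asymp\frac{R_J-R_R}{(\log\kappa)^2}.\tag{10}$$

**Proof:** Let $h_1\ge\dots\ge h_r$ and $L:=h_1-h_r$. We first show that $\Phi(h)\gtrsim r^3/(1+L)^2$.

Suppose that $1+L\ge r/2$. The second sum in $\Phi$ has $s=\lfloor r/2\rfloor\ge r/3$ terms, and the corresponding gaps add up to at most $L$. By Jensen's inequality, this sum is at least $s^3/(s+L)^2\ge r^3/\{108(1+L)^2\}$.

Suppose that $1+L<r/2$. Put $m_0:=\lfloor r/(2+2L)\rfloor\ge r/(4+4L)$. For $1\le m\le m_0$,
$$\sum_{i\le r-m}(h_i-h_{i+m})\le mL\le r/2\le r-m .$$
Jensen's inequality gives $\sum_{i\le r-m}e^{h_{i+m}-h_i}\ge r/(2e)$. The first sum in $\Phi$ is then at least $rm_0^2/(4e)\ge r^3/\{64e(1+L)^2\}$.

By (1) and Lemma 2 in Appendix C, $E\log\operatorname{cond}S$ exceeds $\log\operatorname{cond}\Sigma$ by at most an absolute constant. Proposition 4 and Jensen's inequality now give (9). Theorem 2 with $\kappa\to\infty$ confirms that $R_R$ is the unrestricted minimax risk, so $\delta_\star$ is minimax.

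Inequality (9) gives the lower bound on $R_R-R^*(\kappa)$ in (10). The upper bound follows from Theorem 2, since $\theta\lesssim1/\mu$ by Lemma 2.

Finally, (3) implies $c_R=Ee^{\langle\rho,\zeta\rangle}$ and
$$R_J-R_R=\sum_j\big(\log Ee^{\rho_j\zeta_j}-\rho_jE\zeta_j\big)=\frac12\sum_j\rho_j^2\big(\psi'(\tilde a_j)-\psi'(\tilde a_j+\nu)\big).$$
Here Taylor's theorem places $\tilde a_j$ between $a_j$ and $a_j-\rho_j=a_{r+1-j}$. By Lemma 2, the right side is of order $|\rho|^2\bar w\asymp r^3\bar w$. ∎

We end with the limits of these results. The constants in Theorem 3 are not optimized, and the range $r\le M<4r$ is not covered uniformly in $r$. We do not claim that $\delta_\star$ is Bayes or admissible. The procedures that approach the exact constant of Theorem 1 depend on $\kappa$, and we do not claim that they are minimax on all of $E_r^+$.

## Appendices

### A. Priors with dispersed eigenvalues

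In this appendix, implied constants may depend on $r$, $M$, $N$ and $\phi$. We write $H$ for differential entropy. We use Gibbs' inequality $H(\xi)\le-E\log q(\xi)+\log\int q$, which holds for a random vector $\xi$ and any positive integrable function $q$.

**Proof of Proposition 2:** Let $u$ have density $p:=\phi^2$. Let $n$ be an independent unit lower-triangular matrix whose $m=dr(r-1)/2$ real coordinates are uniform on $\mathcal K:=[-1,1]^m$. The prior is the distribution of $\Sigma=\Theta\Theta^*$ with $\Theta=ne^{Lu/2}$. For some $\varepsilon>0$, we have $u_k-u_{k+1}\ge\varepsilon$ and $u_1-u_r\le1-\varepsilon$ on the support of $p$. Hence $\operatorname{cond}\Sigma\le e^L$ for large $L$.

The matrix $ABA^{-1}$ has the same diagonal as $B$. Write it as $ve^{-\zeta/2}$, where $v$ is unit lower-triangular. Then
$$T(X)A^{-1}=n'e^{(Lu-\zeta)/2},\qquad n':=n\,e^{Lu/2}ve^{-Lu/2}.$$
Put $u':=u-(\zeta-E\zeta)/L$. Given $A$, observing $X$ is equivalent to observing $(n',u')$. Given $(A,B)$, the bijection $(n,u)\mapsto(n',u')$ preserves Lebesgue measure. Since $A$ and $B$ are independent, subadditivity of entropy gives
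$$I(B;X)\le I(B;n',u'\mid A)\le\{H(n')-H(n)\}+\{H(u')-H(u)\}.\tag{11}$$

Consider the first difference. Put $\eta:=e^{-\varepsilon L/4}$. Conjugation by $e^{Lu/2}$ multiplies each entry below the diagonal by a positive factor at most $\eta^2$, so $\|n'-n\|_F=O(\eta^2\|v\|_F)$. Also $E\|v\|_F^s<\infty$ for a small $s\in(0,1)$, because $\|B\|\le1$ and the variables $\|A\|$, $\|A^{-1}\|$ and $1/B_{jj}$ have finite moments of some positive order.

The function $q(\cdot)=(1+\operatorname{dist}(\cdot,\mathcal K)/\eta)^{-m-1}$ has integral $2^m+O(\eta)$. Gibbs' inequality and $\log(1+x)\le x^s/s$ yield
$$H(n')-H(n)\le O(\eta)+(m+1)E\log\big(1+\|n'-n\|_F/\eta\big)=O(\eta^s).$$

Consider the second difference. The density of $u'$ is $p_L(u)=Ep(u+(\zeta-E\zeta)/L)$. Taylor's formula with integral remainder gives
$$p_L=p+\frac{\Delta_{\mathbf w}p}{2L^2}+e_L,\qquad\int(1+|u|)\,|e_L(u)|\,du=O(L^{-3}).$$
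Now take $q(u)=p(u)+L^{-3}e^{-\operatorname{dist}(u,\operatorname{supp}p)}$. Then $\int q=1+O(L^{-3})$, $|\log q(u)|=O(\log L+|u|)$, and $-\int p\log q\le H(u)$. Since $q=p+L^{-3}$ on the support of $p$,
$$-\int\Delta_{\mathbf w}p\,\log q=\sum_jw_j\int\frac{(\partial_jp)^2}{p+L^{-3}}\le4\sum_jw_j\int(\partial_j\phi)^2 .$$
Gibbs' inequality therefore gives
$$H(u')-H(u)\le\frac2{L^2}\sum_jw_j\int(\partial_j\phi)^2+O(L^{-3}\log L).$$
Substituting both estimates in (11) proves the proposition. ∎

### B. Logarithmic Sobolev inequality

Let $O$ be Haar distributed on $SO(M+N)$ if $d=1$ and on $SU(M+N)$ if $d=2$. In the Frobenius metric, this group has constant Ricci curvature
$$\varrho=\frac{d(M+N+2)}4-1=\frac{\mu+\nu+d-2}2 .$$
By the Bakry–Émery theorem, every smooth function $f$ on the group satisfies
$$\operatorname{Ent}(f^2):=E[f^2\log f^2]-E[f^2]\log E[f^2]\le\frac2\varrho\,E|\nabla f|^2\tag{12}$$
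(see [4], and Section 4.4 and Appendix F of [2]). Bounding mutual information by a logarithmic Sobolev inequality is a known technique (see [3]). We apply it to the pivot $B$ instead of the parameter.

**Proof of Proposition 3:** Let $\Sigma\sim K^2\pi_J$. With respect to the right Haar measure $\pi_R$, the matrix $\Theta$ has density $\varphi^2$, where $\varphi:=K/K_R$. Integration by parts and (2) give
$$\int|\nabla\varphi|^2d\pi_R=\int|\nabla K|^2d\pi_J-\lambda_0.\tag{13}$$

By (W2), we may take $Z$ to be the leading block of $P:=OP_0O^*$, where $P_0$ is a fixed orthogonal projection of rank $M$ and $O$ is independent of $(\Theta,A)$. Given $(A,O)$, the matrix $T(X)=\Theta AB$ has density $f_{t,A}(O)^2$ at $t\in\mathcal T$, where
$$f_{t,A}(O):=\varphi\big(t(AB)^{-1}\big).$$
As $\varphi$ has compact support, $f_{t,A}$ extends smoothly by zero to the set where $Z$ is singular. By (12),
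$$I(B;X)\le I(O;T(X)\mid A)=E\int\operatorname{Ent}(f_{t,A}^2)\,\pi_R(dt)\le\frac2\varrho\,E\int|\nabla f_{t,A}(O)|^2\,\pi_R(dt).\tag{14}$$

We compute the gradient for fixed $t$ and $A$, writing $C=AB$ and $\Theta=tC^{-1}$. The Fisher metric is left invariant on $\mathcal T$. At the identity, it is
$$|\beta|^2=\|\beta+\beta^*\|_F^2=2\|\beta\|_F^2+2\sum_j\beta_{jj}^2 .$$
Conjugation by $C$ preserves the diagonal of a lower-triangular matrix, so $|C\beta C^{-1}|\le\|C\|\|C^{-1}\|\,|\beta|$.

A variation $dB=B\beta$ produces $\Theta^{-1}d\Theta=-C\beta C^{-1}$ and $dZ=B(\beta+\beta^*)B^*$. Hence $df_{t,A}=\operatorname{tr}\{\Psi(\beta+\beta^*)\}$ for a Hermitian matrix $\Psi$ that depends only on $(\Theta,C)$ and satisfies
$$\|\Psi\|_F\le\|C\|\,\|C^{-1}\|\,|\nabla\varphi(\Theta)|.\tag{15}$$
Equivalently, $df_{t,A}=\operatorname{tr}(Q\,dZ)$ with $Q:=(B^*)^{-1}\Psi B^{-1}$.

Let $\tilde Q$ be $Q$ padded with zeros to size $M+N$. A variation $dO=\Xi O$, with $\Xi$ skew-Hermitian, gives $dP=\Xi P-P\Xi$ and $df_{t,A}=\operatorname{tr}\{(P\tilde Q-\tilde QP)\Xi\}$. Therefore
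$$|\nabla f_{t,A}|^2=\|P\tilde Q-\tilde QP\|_F^2=2\operatorname{tr}\{ZQ(I-Z)Q\}=2\operatorname{tr}\{\Psi C^{-1}Y_0(C^*)^{-1}\Psi\}.$$
The last equality uses $Y_0=A(I-Z)A^*$.

In (14), we substitute $t=\Theta C$, which preserves $\pi_R$. For fixed $\Theta$, the matrix $\Psi$ is a function of $C$. By (W1), we may then replace $Y_0$ by its mean $\nu I$. Using (15), we obtain
$$I(B;X)\le\frac{4\nu}\varrho\,E\big[\|C\|^2\|C^{-1}\|^4\big]\int|\nabla\varphi|^2d\pi_R=\frac{8\nu\theta}{\mu+\nu+d-2}\int|\nabla\varphi|^2d\pi_R .$$
Lemma 1 and (13) complete the proof. ∎

### C. Moment estimates

Throughout this appendix, $M\ge4r$. Thus $r\le\mu$, $3\mu/4\le a_j\le\mu$ and $a_r\ge7/2$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Lemma 2.**

1. *The extreme eigenvalues of $W\sim W_r(\mu,I)$ satisfy $\|l_1\|_3\lesssim\mu$ and $\|1/l_r\|_3\lesssim1/\mu$. Consequently, $\theta\lesssim1/\mu$ and $E\log\operatorname{cond}W\lesssim1$. The same bounds hold for $AA^*$, with $\mu+\nu$ in place of $\mu$.*
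2. *We have $\psi'(a)-\psi'(a+\nu)\asymp\bar w$ for $a\in[3\mu/4,\mu]$. Moreover, $E(\zeta_j-E\zeta_j)^4\lesssim\bar w^2$.*

**Proof:** (1) The eigenvalues of $W$ are distributed as the squared singular values of a bidiagonal matrix whose squared entries are independent Gamma variables of unit scale. Their shapes are $a_j\ge3\mu/4$ on the diagonal and $(r-j)d/2\le\mu/4$ below it (see [9]). Thus $l_1$ is at most four times the largest of these variables, and Chernoff's bound gives $\|l_1\|_3\lesssim\mu$.

Except with probability at most $2re^{-c\mu}$, for an absolute $c>0$, all squared diagonal entries exceed $\mu/2$ and all other squared entries are below $\mu/3$. In that case $l_r\ge(2^{-1/2}-3^{-1/2})^2\mu\ge\mu/100$. The bound $1/l_r\le\operatorname{tr}W^{-1}$ of Section 5 gives $\|1/l_r\|_{13/4}\lesssim r/\mu$. By Hölder's inequality,
$$E\,l_r^{-3}\lesssim\mu^{-3}+(r/\mu)^3(2re^{-c\mu})^{1/13}\lesssim\mu^{-3}.$$
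The two consequences follow from the inequalities of Hölder and Jensen.

(2) For $m\ge2$, the $m$-th cumulant of $-\log\mathrm{Beta}(a,\nu)$ is
$$\int_a^{a+\nu}m!\sum_{i\ge0}(s+i)^{-m-1}\,ds .$$
For $m=2$, the integrand is of order $s^{-2}$, which gives the first claim. The fourth cumulant is at most $12a^{-2}$ times the second. Since $\nu\ge1/2$, we have $a^{-2}\lesssim\bar w$, and the second claim follows. ∎

**Lemma 3.** *For $h_1\ge\dots\ge h_r$ and $k<r$,*
$$E\,D_k\big(e^{h/2}Ze^{h/2}\big)\gtrsim\bar w\sum_{i\le k<j}e^{h_j-h_i}.$$

**Proof:** Partition $Z$ according to $(k,r-k)$, and put $\gamma:=Z_{21}Z_{11}^{-1}$. The matrix $\beta$ in (6) has entries $e^{(h_j-h_i)/2}\gamma_{ji}$ for $i\le k<j$. Also $\|\beta\|\le e^{(h_{k+1}-h_k)/2}\|\gamma\|\le\|\gamma\|$. The relation $Z\succeq\binom I\gamma Z_{11}\binom I\gamma^*$ implies $1+\|\gamma\|^2\le\operatorname{cond}Z$. Hence
$$D_k\big(e^{h/2}Ze^{h/2}\big)\ge\frac{\|\beta\|_F^2}{1+\|\beta\|^2}\ge\sum_{i\le k<j}e^{h_j-h_i}\frac{|\gamma_{ji}|^2}{\operatorname{cond}Z}.$$
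By permutation invariance, $q:=E[|\gamma_{ji}|^2/\operatorname{cond}Z]$ does not depend on $(i,j)$. It remains to show that $q\gtrsim\bar w$. Since $\|\gamma\|_F\ge\|Z_{21}\|_F/\|Z\|$, the same invariance gives
$$q\ge E\frac{|z|^2}{\|Z\|^2\operatorname{cond}Z},$$
where $z$ is any fixed off-diagonal entry of $Z$.

In the projection of (W2), a diagonal entry $b$ has distribution $\mathrm{Beta}(\mu,\nu)$. The rest of its row has squared norm $b(1-b)$ and an independent uniform direction. Thus $|z|^2$ is distributed as $b(1-b)b'$, with an independent $b'\sim\mathrm{Beta}(d/2,\mu+\nu-d)$. The Beta moments give
$$E|z|^2\asymp\frac{\mu\nu}{(\mu+\nu)^3},\qquad\frac{E|z|^4}{(E|z|^2)^2}\le\Big(1+\frac1\mu\Big)\Big(1+\frac1\nu\Big)\Big(1+\frac2d\Big)\le18 .$$
By the Paley–Zygmund inequality, $|z|^2\ge E|z|^2/2$ with probability at least $1/72$.

We have $Z=A^{-1}CC^*(A^*)^{-1}$. By Lemma 2 and Markov's inequality, $\|Z\|^2\operatorname{cond}Z\lesssim\mu^2/(\mu+\nu)^2$ outside an event of probability at most $1/144$. Both estimates hold together with probability at least $1/144$, so $q\gtrsim\bar w$. ∎

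**Proof of Proposition 4:** By Proposition 1, Lemma 3 and the independence of $S$ and $Z$, it suffices to show that $\mathcal LF_\star(h)$ is at least an absolute multiple of $\bar w$ times the second sum in $\Phi(h)$, for $h_1\ge\dots\ge h_r$.

Fix an odd $k<r$. Put $g:=h_k-h_{k+1}\ge0$ and $b:=\chi(g)=b_0+g$. Let $\tau$ be $\zeta_k-\zeta_{k+1}$ minus its mean, and let $\tau'$ be an independent copy. The pairs $(k,k+1)$ are disjoint, and the coordinates of $\zeta$ are independent. Therefore $\mathcal LF_\star(h)$ is the sum over odd $k<r$ of
$$J_k:=-E\log\frac{E[\chi(g-\tau+\tau')\mid\tau]}b .$$
Since $\chi(g+s)\le\max\{b+s,b/2\}$, the ratio inside the logarithm is at most $1+\eta$, where
$$\eta:=-\frac\tau b+E\Big[\Big(\frac{\tau-\tau'}b-\frac12\Big)_+\,\Big|\,\tau\Big]\ge-\frac12 .$$

Put $\sigma:=\|\tau\|_2/b$. By Lemma 2, $\|\tau\|_4\lesssim\|\tau\|_2\asymp\bar w^{1/2}\le1$. We also have $(x-1/2)_+\le|x|^m$ for $m=1,2,3$. Hence there is an absolute constant $c$, independent of $b_0$, such that
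$$\sigma\le c/b_0,\qquad E\eta\le c\sigma^3,\qquad\|\eta+\tau/b\|_2\le c\sigma^2,\qquad\|\eta\|_3\le c\sigma .$$
The inequality $-\log(1+\eta)\ge-\eta+\eta^2/2-\eta^3/3$ now gives
$$J_k\ge\frac{\sigma^2}2-\Big(2c+\frac{c^3}3\Big)\sigma^3 .$$
For a sufficiently large absolute constant $b_0$, it follows that $J_k\ge\sigma^2/4\gtrsim\bar w/(1+g)^2$. ∎
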